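\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{definition}{\it Definition}
\newtheorem{corollary}{\it Corollary}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\hy}{\widehat{\mathbf{y}}}
\newcommand{\hn}{\widehat{\mathbf{n}}}

\title{\LARGE \bf The Stealthiness-Distortion Tradeoff in Linear Gaussian
Systems: A Short Proof by Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fang and Zhu on injection attacks
against a stable scalar linear Gaussian system. For attacks independent of the
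nominal signals and a bounded positive output spectrum, the theorem gives the
least Kullback--Leibler (KL) divergence rate that a prescribed state distortion
allows, and an attack that attains it. We obtain both the lower bound and its
attainment from one Jensen inequality, which is proved in full. The lower bound
holds at every finite horizon. We also determine when the parameter in their
formula exists, and find the tradeoff when it does not.
\end{abstract}

\section{Introduction}

The Kullback--Leibler (KL) divergence \cite{KL51} governs the error exponent of
a test between two hypotheses \cite{CT06}. When the hypotheses are that a system
is or is not under attack, it measures how well the attack is hidden
\cite{BPG17,BGP17}.

The damage that an attacker can do on a given divergence budget has been studied
in feedback control (see, e.g., \cite{BPG17,ZV17}) and in state estimation (see,
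e.g., \cite{BGP17,KDS17}). For a stable scalar Gaussian system, Fang and Zhu
\cite[Theorem~1]{FZ20} expressed the answer through the output spectrum. Their
proof, the only one we know of, solves the problem at each finite horizon. It
reduces to Gaussian attacks, then to diagonal covariances, and applies Lagrange
multipliers. It then interchanges the optimization with the limit in the horizon
and invokes Szeg\H{o}'s theorem on Toeplitz eigenvalues \cite{GS58}. This passage
needs care, since the multiplier depends on the horizon and the finite-horizon
optimizers are in general not stationary.

In this paper, we prove the theorem without solving any finite-horizon problem.
A generalized eigenvalue of two Toeplitz matrices is an average of the ratio of
their spectra, so Jensen's inequality bounds convex functions of such eigenvalues
from above. The observation behind the proof is that \emph{both} halves of the
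theorem need only this one direction. One application bounds the divergence of
every attack from below, and a second bounds that of the proposed attack from
above. The two reductions and the interchange of limits disappear. We use neither
Szeg\H{o}'s theorem nor the Itakura--Saito formula for the KL divergence rate
\cite[Lemma~2]{FZ20}. From Fourier analysis we need only the convergence of
Fej\'er means.

The ingredients are classical. The lower bound starts from the Gibbs
(Donsker--Varadhan) inequality, a standard tool of robust control (see, e.g.,
\cite{PJD00}, and \cite[Section~4.2]{KEKK26} for Gaussian vectors). The use of
Jensen's inequality on eigenvalues follows Berezin \cite{Be72}, and the estimate
of the resulting weight is the Fej\'er-kernel bound for Christoffel functions
(see, e.g., \cite{MNT91,Si08}). Stronger limit theorems for these eigenvalues are
known \cite{Se98}. The optimal output spectrum itself has the form found in
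robust estimation by Levy and Nikoukhah \cite{LN04}; see also Zorzi
\cite[Theorem~4.1]{Zo17}, where the competing processes are stationary Gaussian
and the divergence is defined as a spectral integral.

Section~II fixes notation and proves the Jensen inequality. Section~III proves
the theorem and draws two corollaries. Section~IV concludes.

\section{Preliminaries}

Random variables are real and written in boldface, and Gaussian ones have mean
zero. We write
\[
\av{f}=\frac{1}{2\pi}\int_{-\pi}^{\pi}f(\omega)\,\mathrm{d}\omega .
\]
Inequalities between functions of $\omega$ are meant almost everywhere (a.e.).
A \emph{spectrum} is an even, nonnegative, integrable function on $[-\pi,\pi]$.
Put
$\theta(\omega)=[1,\mathrm{e}^{\mathrm{j}\omega},\ldots,
\mathrm{e}^{\mathrm{j}(m-1)\omega}]^{\mathrm{T}}$.
Then $m$ consecutive samples of a stationary process with spectrum $f$ have the
real covariance matrix
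\[
T(f)=\av{f\,\theta\theta^{*}} .
\]
It is positive definite if $f>0$, and $T(1)=I$.

\begin{definition}
For random vectors $\hy,\y\in\mathbb{R}^m$ with densities $p_{\hy},p_{\y}$, let
\[
\KL(p_{\hy}\|p_{\y})=\int p_{\hy}\ln\frac{p_{\hy}}{p_{\y}} .
\]
For processes $\{\hy_k\},\{\y_k\}$, let $\KL_m$ be this quantity for the samples
at times $0,\ldots,m-1$. The KL divergence rate is
$\KL_\infty=\limsup_{m\to\infty}\KL_m/m$.
\end{definition}

Two facts follow directly from the definition. First, if $F\geq0$ and
$Z=\E[\mathrm{e}^{F(\y)}]<\infty$, then $p_{\y}\mathrm{e}^{F}/Z$ is a density.
Since divergences are nonnegative,
\begin{align}
\KL(p_{\hy}\|p_{\y})
&=\KL(p_{\hy}\|p_{\y}\mathrm{e}^{F}/Z)+\E[F(\hy)]-\ln Z \nonumber\\
&\geq \E[F(\hy)]-\ln Z, \label{gibbs}
\end{align}
with $+\infty$ allowed. Second, let $\y$ and $\hy$ be Gaussian with covariances
$B\succ0$ and $B+A$, where $A\succeq0$. The expectation of the log density ratio
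is
\begin{align}
\KL(p_{\hy}\|p_{\y})
&=\tfrac12\left[\mathrm{tr}(B^{-1}A)-\ln\det(I+B^{-1}A)\right]\nonumber\\
&=\sum_{i=1}^{m}\psi(\lambda_i), \label{gauss}
\end{align}
where the $\lambda_i$ are the eigenvalues of $B^{-1}A$ and
\[
\psi(t)=\tfrac12\left[t-\ln(1+t)\right].
\]
On $[0,\infty)$, the function $\psi$ is convex and strictly increasing.

The next lemma is the only one we need. Its proof uses the Fej\'er--Lebesgue
theorem \cite[Chapter~III]{Zy59}: if $g$ is integrable and
$r_k=\av{g\,\mathrm{e}^{\mathrm{j}k\omega}}$, then
\begin{equation}\label{fejer}
g_m(\omega)=\sum_{|k|<m}\Big(1-\frac{|k|}{m}\Big)r_k\,
\mathrm{e}^{-\mathrm{j}k\omega}\;\to\;g(\omega)\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{jensen}
Let $f,g$ be spectra with $g>0$ and $f/g\leq M<\infty$, and let $\varphi$ be
continuous and convex on $[0,M]$. Then the eigenvalues
$\lambda_1,\ldots,\lambda_m$ of $T(g)^{-1}T(f)$ lie in $[0,M]$, and
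\[
\frac1m\sum_{i=1}^{m}\varphi(\lambda_i)\leq\av{\varphi(f/g)}+\varepsilon_m,
\]
where $\varepsilon_m\to0$ as $m\to\infty$, and $\varepsilon_m=0$ if $g=1$.
\end{lemma}

\begin{proof}
Choose a real matrix $Q=[q_1,\ldots,q_m]$ with $Q^{\mathrm{T}}T(g)Q=I$ and
$Q^{\mathrm{T}}T(f)Q=\mathrm{diag}(\lambda_i)$. The weights
$\rho_i=g\,|q_i^{\mathrm{T}}\theta|^2$ satisfy
\[
\av{\rho_i}=1,\qquad \av{\rho_i\,f/g}=\lambda_i .
\]
Hence $\lambda_i\in[0,M]$, and Jensen's inequality gives
\[
\frac1m\sum_{i=1}^{m}\varphi(\lambda_i)\leq\av{\rho\,\varphi(f/g)},
\qquad \rho=\frac1m\sum_{i=1}^{m}\rho_i .
\]
Since $QQ^{\mathrm{T}}=T(g)^{-1}$, we have
$\rho=g\,\theta^{*}T(g)^{-1}\theta/m$, which equals $1$ if $g=1$.

In general $\varphi(f/g)$ is bounded, so it suffices to show that
$\av{|\rho-1|}\to0$. By the Cauchy--Schwarz inequality,
\[
m^2=(\theta^{*}\theta)^2\leq
\big(\theta^{*}T(g)^{-1}\theta\big)\big(\theta^{*}T(g)\theta\big).
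\]
The last factor is $m\,g_m$, so $\rho\geq g/g_m$. As $\av{\rho}=1$,
\[
\av{|\rho-1|}=2\av{(1-\rho)_+}\leq2\av{(1-g/g_m)_+}\to0
\]
by \eqref{fejer} and bounded convergence, where $t_+=\max(t,0)$.
\end{proof}

\section{The Stealthiness-Distortion Tradeoff and Its Worst-Case Attack}

In this section, we describe the model of \cite{FZ20} and prove its tradeoff.
The nominal system is
\[
\left\{\begin{array}{rcl}
\x_{k+1}&=&a\x_k+b\mathbf{u}_k+\mathbf{w}_k,\\
\y_k&=&c\x_k+\mathbf{v}_k,
\end{array}\right.
\]
in steady state, with $|a|<1$, $bc\neq0$, and transfer function
$P(z)=bc/(z-a)$. The input $\{\mathbf{u}_k\}$, with spectrum $S_{\mathbf{u}}$,
and the white noises $\{\mathbf{w}_k\},\{\mathbf{v}_k\}$, with variances
$\sigma_{\mathbf{w}}^2,\sigma_{\mathbf{v}}^2$, are independent stationary
Gaussian processes. Adding their contributions shows that $\{\y_k\}$ is
stationary Gaussian with spectrum
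\begin{equation}\label{S}
S(\omega)=\frac{b^2c^2S_{\mathbf{u}}(\omega)+c^2\sigma_{\mathbf{w}}^2}
{|\mathrm{e}^{\mathrm{j}\omega}-a|^2}+\sigma_{\mathbf{v}}^2 .
\end{equation}
We assume that $S>0$ and $M=\operatorname{ess\,sup}S<\infty$.

Some of these assumptions are implicit in \cite{FZ20}, but all are in use there.
The proof takes $\{\y_k\}$ to be Gaussian with spectrum \eqref{S}, and the
statement divides by $S$ and requires $\min_\omega1/S(\omega)>0$. Note that $S>0$
is automatic if either noise has positive variance.

An attack replaces $\mathbf{u}_k$ by $\mathbf{u}_k+\n_k$, which changes the state
to $\hx_k$ and the output to $\hy_k$. By linearity, $\hn_k=c(\hx_k-\x_k)$
satisfies
\begin{equation}\label{channel}
\hy_k=\y_k+\hn_k,\qquad \hn_{k+1}=a\hn_k+bc\,\n_k .
\end{equation}
The attack, including the deviation $\hn_0$ that it has caused by time $0$, is
independent of the nominal signals. Thus $\{\hn_k\}$ is independent of
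$\{\y_k\}$, and in particular every block of $\{\hy_k\}$ has a density. The attack
need not be Gaussian or stationary. As in \cite{FZ20}, an attack specified by a
spectrum $S_{\n}$ acts in steady state, so that $\{\hn_k\}$ has spectrum
$|P(\mathrm{e}^{\mathrm{j}\omega})|^2S_{\n}$.

How small can $\KL_\infty$ be if the state must be distorted by a given amount?
The answer involves the spectra
\[
N_\zeta=\frac{\zeta S^2}{1-\zeta S},\qquad 0<\zeta<\frac1M .
\]
The following is \cite[Theorem~1]{FZ20}. The existence of $\zeta$ is taken for
granted there, and we add the exact condition for it.

\begin{theorem}\label{main}
Consider the system above and, for $D>0$, the attack goal
\begin{equation}\label{goal}
\E\big[(\hx_k-\x_k)^2\big]\geq D\quad\text{for all }k\geq0 .
\end{equation}
Let $\zeta\in(0,1/M)$ satisfy $\av{N_\zeta}=c^2D$. Then the minimum of
$\KL_\infty$ over the attacks that meet \eqref{goal} is
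\[
\frac{1}{2\pi}\int_{-\pi}^{\pi}\frac12\left\{\frac{N_\zeta(\omega)}{S(\omega)}
-\ln\left[1+\frac{N_\zeta(\omega)}{S(\omega)}\right]\right\}\mathrm{d}\omega,
\]
that is, $\av{\psi(N_\zeta/S)}$. It is attained by the stationary Gaussian attack
with spectrum
\begin{equation}\label{attack}
S_{\n}(\omega)=\frac{|\mathrm{e}^{\mathrm{j}\omega}-a|^2}{b^2c^2}\,
\frac{\zeta S^2(\omega)}{1-\zeta S(\omega)} .
\end{equation}
Such a $\zeta$ is unique, and it exists if and only if
\[
D<D_0:=\frac{1}{c^2}\av{\frac{S^2}{M-S}}\in(0,\infty].
\]
If $S_{\mathbf{u}}$ is Lipschitz (e.g., rational), then $D_0=\infty$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take any attack that meets \eqref{goal}, any $m$, and for now
any $\zeta\in(0,1/M)$. We apply \eqref{gibbs} to the first $m$ outputs, with
$F=\frac{\zeta}{2}\|\cdot\|^2$. By \eqref{channel} and independence,
\[
\E[F(\hy)]\geq\frac{m\zeta}{2}\left(\av{S}+c^2D\right).
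\]
Let $\lambda_i$ be the eigenvalues of $T(S)$. A Gaussian integral and
Lemma~\ref{jensen}, with $f=S$, $g=1$, and $\varphi(t)=-\ln(1-\zeta t)$, give
\[
\ln Z=-\frac12\sum_{i=1}^{m}\ln(1-\zeta\lambda_i)
\leq-\frac m2\av{\ln(1-\zeta S)} .
\]
Therefore
\begin{align}
\frac{\KL_m}{m}&\geq\frac12\av{\zeta S+\ln(1-\zeta S)}+\frac{\zeta}{2}c^2D
\nonumber\\
&=\av{\psi(N_\zeta/S)}+\frac{\zeta}{2}\left(c^2D-\av{N_\zeta}\right),
\label{lower}
\end{align}
because $N_\zeta/S=\zeta S+\zeta N_\zeta$ and $1+N_\zeta/S=1/(1-\zeta S)$.

\emph{Upper bound.} Let $N$ be a spectrum with $N/S$ bounded, and take the
stationary Gaussian attack with spectrum $N/|P|^2$. Then $\{\hn_k\}$ is Gaussian
with spectrum $N$, and the distortion is $\av{N}/c^2$ at all times. Use
\eqref{gauss} with $A=T(N)$ and $B=T(S)$. Lemma~\ref{jensen}, with $f=N$, $g=S$,
and $\varphi=\psi$, gives
\begin{equation}\label{upper}
\KL_\infty\leq\av{\psi(N/S)} .
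\end{equation}
When $\av{N_\zeta}=c^2D$ and $N=N_\zeta$, this attack is \eqref{attack}, it meets
\eqref{goal}, and the bounds \eqref{lower} and \eqref{upper} coincide.

\emph{The parameter.} The map $\zeta\mapsto\av{N_\zeta}$ is continuous and
strictly increasing on $(0,1/M)$. By monotone convergence, its limits at the
endpoints are $0$ and $c^2D_0$. If $S_{\mathbf{u}}$ is Lipschitz, then so is $S$.
Hence $M-S(\omega)=O(|\omega-\omega_0|)$ at a maximum point $\omega_0$, and
$D_0=\infty$.
\end{proof}

The proof of Theorem~\ref{main} is now complete. The same two bounds also settle
the dual problem \cite[Corollary~1]{FZ20}, whose proof is omitted there.

\begin{corollary}
In the same system, let $R>0$, and let $\zeta\in(0,1/M)$ satisfy
$\av{\psi(N_\zeta/S)}=R$. Then $\zeta$ is unique, and the largest $D$ for which
an attack with $\KL_\infty\leq R$ meets \eqref{goal} is $\av{N_\zeta}/c^2$. It is
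attained by \eqref{attack}.
\end{corollary}

\begin{proof}
If $\KL_\infty\leq R$, then \eqref{lower} gives $c^2D\leq\av{N_\zeta}$. By
\eqref{upper}, the attack \eqref{attack} reaches this distortion within the
budget. Finally, $\av{\psi(N_\zeta/S)}$ is strictly increasing in $\zeta$.
\end{proof}

The threshold $D_0$ can be finite even for a continuous spectrum. For $a=0$,
$b=c=1$, and $S_{\mathbf{u}}(\omega)=2-\sqrt{|\omega|}$, we have
$M-S=\sqrt{|\omega|}$, whose reciprocal is integrable. For $D\geq D_0$, the
constant $\zeta$ in the statement of \cite{FZ20} then does not exist, and the
tradeoff continues along a straight line.

\begin{corollary}
In the same system, if $D_0\leq D<\infty$, then the infimum of $\KL_\infty$ over
the attacks that meet \eqref{goal} is
\[
\av{\psi\Big(\frac{S}{M-S}\Big)}+\frac{c^2(D-D_0)}{2M}.
\]
\end{corollary}

\begin{proof}
For $\zeta\in(0,1/M)$, put $\delta=c^2D-\av{N_\zeta}>0$. The set
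$\{S\geq\zeta M^2\}$ is symmetric and has positive measure. Let $N$ be $N_\zeta$
plus the multiple of the indicator of this set that makes $\av{N}=c^2D$. Since
$\psi'\leq1/2$, \eqref{lower} and \eqref{upper} give
\[
\frac{\zeta\delta}{2}\leq\inf\KL_\infty-\av{\psi(N_\zeta/S)}
\leq\frac{\delta}{2\zeta M^2}.
\]
Let $\zeta\uparrow1/M$ and use monotone convergence.
\end{proof}

\section{Conclusion}

We have derived the tradeoff of \cite{FZ20} and its worst-case attack by applying
one Jensen inequality twice, first to $-\ln(1-\zeta t)$ and then to
$t-\ln(1+t)$. The argument also shows that the asymptotic minimum is a lower bound
on the divergence per sample at every finite horizon. It uses the fact that, in a
scalar system, the output deviation is a fixed multiple of the state deviation. A
natural next step is to carry it over to systems with several states, where this
no longer holds.

\end{document}
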